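\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\bR{\mathbb{R}}
\def\1{\mathbf{1}}
\def\cQ{\mathcal{Q}}
\def\mcore{\mathsf{MC}}
\def\sh{\mathsf{sh}}
\def\Sel{\mathsf{S}}

\begin{document}

\title{On the complexity of the set of imputations induced\\ by the monotonic $k$-additive core}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sharing rule turns each element of the monotonic $k$-additive core of an
$n$-player game into a payoff vector, and these vectors form a polytope. For
marginal values, Grabisch and Li stated a description of this polytope by $2n-1$
inequalities. We show that the description can fail whenever $2\leq k<n$, and we
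determine how many inequalities are needed. For fixed $k\geq 2$ and \emph{every}
sharing rule, the largest possible number of facets is $n^{\Theta(n^k)}$. For the
Shapley value and the marginal values, this order is already reached by polygons.
For large $n$ and all $2\leq k\leq n/2$, the logarithm of the largest number of
facets is $\binom nk$ up to a factor polynomial in $n$. Lastly, the set induced by
all sharing rules together is always convex for $k=2$, while for each $k\geq 3$ it
can be nonconvex.
\end{abstract}

\section{Introduction}
When the core of a cooperative game is empty, no division of the total worth among
the $n$ players satisfies every coalition. The $k$-additive core of Grabisch and
Miranda \cite{GM,MG} avoids this difficulty by allowing payments to groups of at
most $k$ players. A sharing rule then divides each payment inside its group, and
one would like to know which individual payoffs may result.

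Grabisch and Li \cite{GL} showed that, for $k\geq 2$, the answer is very simple. A
positive sharing rule, such as the Shapley value, yields all preimputations, and a
marginal value yields a cone with $n-1$ facets. They also considered the monotonic
$k$-additive core, which has the advantage of being bounded. For a class of
selectors containing the marginal values, they stated that monotonicity only adds
the $n$ conditions $x_i\geq 0$ \cite[Th.~5, Cor.~2]{GL}.\footnote{All our references
to \cite{GL} concern its arXiv version.} The other sharing rules were left open.
They also suggested that the set induced by all rules together need not be convex.

Our purpose is to find out how far such descriptions can go in the monotonic case.
A small example shows that the formula stated for marginal values is incorrect. Our
main result (Theorem~\ref{th:main}) is that there is no sharing rule for which a
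short list of inequalities on payoffs always suffices. For fixed $k\geq 2$ and every
rule, the largest number of facets of the induced set is $n^{\Theta(n^k)}$, and the
lower bound holds for monotone superadditive games. For $k=\lfloor n/2\rfloor$ the
number is doubly exponential in $n$. By comparison, the classical core has fewer
than $2^n$ facets. We also answer the convexity question for every $k\geq 2$
(Theorem~\ref{th:conv}).

We know of no earlier lower bound on the number of facets of these sets. Gonzalez
and Grabisch \cite{GG} study how to select general payoffs for games with an empty
core. Grabisch and Tiwary \cite{GT} prove exponential lower bounds on the extension
complexity of different polyhedra, the cones of $k$-additive $l$-monotone games with
$2\leq l\leq k-2$. Closer to our method are the universality theorem for
transportation polytopes \cite{DO} and the polytopes with exponentially large planar
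projections of \cite{AZ,GHOT}. In the latter constructions the coefficients may be
chosen freely. Here they are $0$ or $\pm1$ and are prescribed by the coalitions, and
the projection is prescribed by the sharing rule. Moreover, a sharp bound requires
$D^{\Omega(D)}$ edges from $D$ variables, rather than $2^{\Omega(D)}$.

Section~\ref{sec:def} fixes the notation. Section~\ref{sec:basic} contains the small
example and the upper bound, and Section~\ref{sec:band} the construction.
Sections~\ref{sec:one} and~\ref{sec:all} deal with a single sharing rule and with all
sharing rules, respectively. We write $x(S)=\sum_{i\in S}x_i$ and
$t^\pm=\max(\pm t,0)$ for a real number $t$. The characteristic vector of $S$ is
$\1_S$, and logarithms are in base~2.

\section{Notations and definitions}\label{sec:def}
A \emph{game} on $N=\{1,\ldots,n\}$ is a function $v:2^N\to\bR$ with
$v(\emptyset)=0$. It is \emph{monotone} if $v(S)\leq v(T)$ for $S\subseteq T$, and
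\emph{superadditive} if $v(S\cup T)\geq v(S)+v(T)$ for disjoint $S,T$. For
$K\neq\emptyset$, the unanimity game $u_K$ equals 1 on the supersets of $K$ and 0
elsewhere. The coefficients in $v=\sum_K m^v(K)u_K$ are the \emph{dividends} of $v$,
and $v$ is \emph{at most $k$-additive} if they vanish for $|K|>k$. These games form
a space of dimension $\eta(k)=\sum_{l=1}^k\binom nl$.

We use the following notions.
\begin{enumerate}
\item The \emph{monotonic $k$-additive core} $\mcore^k(v)$ is the polytope of all
monotone, at most $k$-additive games $\phi$ with $\phi\geq v$ and $\phi(N)=v(N)$.
\item A \emph{sharing rule} $q\in\cQ(N)$ gives a probability vector $q(K,\cdot)$ on
each nonempty $K\subseteq N$. Its \emph{sharing value} is the linear map
\[
x^q_i(\phi)=\sum_{K\ni i}q(K,i)m^\phi(K),\quad i\in N.
\]
Uniform vectors give the Shapley value $\sh$.
\item For a permutation $\sigma$, let $S_i=\{\sigma(1),\ldots,\sigma(i)\}$ and
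$S_0=\emptyset$. The \emph{marginal value} is defined by
$p^\sigma_{\sigma(i)}(\phi)=\phi(S_i)-\phi(S_{i-1})$. It is the sharing value which
gives each dividend to the last member of its coalition.
\item The \emph{selectope} \cite{DHP} is $\Sel(\phi)=\{x^q(\phi)\mid q\in\cQ(N)\}$.
We write $\Sel(\mcore^k(v))$ for the union of these sets over $\phi\in\mcore^k(v)$.
\item $F_q(n,k)$ is the largest number of facets of $x^q(\mcore^k(v))$, over all
games $v$ on $N$ with $\mcore^k(v)\neq\emptyset$. Facets are taken relative to the
affine hull.
\end{enumerate}

The \emph{conjugate} of $\phi$ is $\bar\phi(T)=\phi(N)-\phi(N\setminus T)$. The game
$\bar u_K$ equals 1 on the coalitions meeting $K$, and its nonzero dividends are
$(-1)^{|J|-1}$ for $\emptyset\neq J\subseteq K$. Hence conjugation is a linear
involution preserving both monotonicity and the space of at most $k$-additive games.
For any $q$, the vector $x^q(\bar u_K)$ vanishes outside $K$ and has sum~1. In
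particular,
\begin{equation}\label{eq:values}
\sh(\bar u_K)=\1_K/|K|,\qquad p^\sigma(\bar u_K)=\1_i,
\end{equation}
where $i$ is the first member of $K$ in the order $\sigma$.

\section{Basic facts on the monotonic $k$-additive core}\label{sec:basic}
Corollary~2 of \cite{GL} states that, if $k\geq 2$ and $\mcore^k(v)\neq\emptyset$, then
\begin{equation}\label{eq:GL}
p^\sigma(\mcore^k(v))=\{x\in\bR^n_+\mid x(N)=v(N),\ x(S_i)\geq v(S_i),\ i=1,\ldots,n-1\}.
\end{equation}
The proof uses the identity $\rho(P_1\cap P_2)=\rho(P_1)\cap\rho(P_2)$ for a linear
map $\rho$ \cite[Lemma~2]{GL}. In general only the inclusion $\subseteq$ holds, and
it gives the same inclusion in (\ref{eq:GL}).

\begin{proposition}\label{prop:false}
Let $2\leq k\leq n$ and let $\sigma$ be a permutation. Equality (\ref{eq:GL}) holds
for all monotone games $v$ with $\mcore^k(v)\neq\emptyset$ if and only if $k=n$.
\end{proposition}
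\begin{proof}
Suppose $k<n$. Let $K$ consist of the last $k$ players, and take $v=\bar u_K$. If
$\phi\in\mcore^k(v)$, then $0\leq\bar\phi\leq u_K$. So the dividends of $\bar\phi$
vanish except on supersets of $K$, which forces $\bar\phi=u_K$. The left side of
(\ref{eq:GL}) is therefore the single point $\1_{\sigma(n-k+1)}$, while the right
side also contains $\1_{\sigma(1)}$.

Suppose $k=n$, and let $x$ belong to the right side. Put $\phi(S)=x(S_i)$, where $i$
is the least index with $S\subseteq S_i$. Then $\phi$ is monotone,
$\phi(S)\geq v(S_i)\geq v(S)$, and $p^\sigma(\phi)=x$.
\end{proof}

The upper bound comes from a classical volume argument (see \cite{Z} for its use on
0/1-polytopes). It is analogous to the bound $n!$ of Derks and Kuipers \cite{DK} on
the number of vertices of the core.

\begin{proposition}\label{prop:upper}
For all $1\leq k\leq n$ and $q\in\cQ(N)$, we have $F_q(n,k)\leq 4^DD!$, where $D=\eta(k)$.
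\end{proposition}
\begin{proof}
In terms of dividends, a nonempty $\mcore^k(v)$ is a polytope
$P=\{m\in\bR^D\mid Am\leq\beta\}$, where $A$ has entries in $\{0,\pm1\}$. A small
generic increase of $\beta$ gives a polytope $P'$ such that exactly $D$ inequalities
are tight at each vertex, and every feasible basis of $P'$ is feasible for $P$.

The normal cones at the vertices of $P'$ have disjoint interiors. Each contains the
simplex spanned by 0 and the rows of its basis. This simplex lies in $[-1,1]^D$ and
has volume at least $1/D!$. Hence $P'$ has at most $2^DD!$ feasible bases.

Any vector $\gamma$ can be written as $\sum_{i\in B}\lambda_iA_i$, with
$\lambda\geq 0$ and $B$ a feasible basis of $P'$. Since $B$ is feasible for $P$, the
face of $P$ maximizing $\gamma$ is
$\{m\in P\mid A_im=\beta_i\text{ whenever }\lambda_i>0\}$. Thus each nonempty face is
determined by a subset of such a basis, and there are at most $4^DD!$ of them.
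Finally, distinct faces of $x^q(P)$ have distinct faces of $P$ as preimages.
\end{proof}

\section{Band systems and their realization by games}\label{sec:band}
Consider an array with rows $0,1,\ldots,L$, where $L\geq1$. Row 0 has $d$ cells and
every other row has $w$ cells. We call $w$ the \emph{width} and $L$ the
\emph{length}. Each cell $c=(i,j)$ carries a variable $z_c$. A \emph{band system} is
a finite system of linear inequalities in these variables such that:
\begin{enumerate}
\item the coefficients are in $\{0,\pm1\}$, the right-hand sides being arbitrary;
\item each inequality involves at most two rows, which are consecutive;
\item the set $Z$ of solutions is nonempty and bounded.
\end{enumerate}
Equations are allowed, as pairs of inequalities. The \emph{shadow} of the system is
the projection of $Z$ on the variables of row~0.

We first construct shadows with many edges. The next lemma is a base-$b$ variant of
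the sawtooth approximation of the parabola, due to Yarotsky \cite{Y} and used in
optimization in \cite{BHH}. Let $\pi_j\in\{0,1\}$ be the parity of $j$.

\begin{lemma}\label{lem:saw}
Let $b\geq 2$ and $h\geq 1$ be integers. Consider the system consisting of
$(t_l,y_l)\in[0,1]^2$ for $0\leq l\leq h$, of $y_h\geq t_h$, and of
\begin{equation}\label{eq:saw}
b^2y_{l-1}-2jb\,t_{l-1}+j^2\geq y_l-2\pi_jt_l+\pi_j,\quad 1\leq l\leq h,\ 0\leq j\leq b.
\end{equation}
The projection of its solution set on $(t_0,y_0)$ is a polygon with more than $b^h$ edges.
\end{lemma}
\begin{proof}
With $e_l=y_l-t_l^2$, inequality (\ref{eq:saw}) becomes
\begin{equation}\label{eq:saw2}
b^2e_{l-1}-e_l\geq (t_l-\pi_j)^2-(bt_{l-1}-j)^2.
\end{equation}
Given a solution and an index $l\geq1$, choose $0\leq j<b$ with $bt_{l-1}\in[j,j+1]$. Then
\[
|bt_{l-1}-j|+|bt_{l-1}-(j+1)|=1=|t_l-\pi_j|+|t_l-\pi_{j+1}|,
\]
so the right side of (\ref{eq:saw2}) is nonnegative for $j$ or for $j+1$. Hence
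$b^2e_{l-1}\geq e_l$. As $e_h\geq t_h-t_h^2\geq 0$, the projection lies in the region
$y_0\geq t_0^2$.

Now let $t_0\in[0,1]$ be a multiple of $b^{-h}$. Let $f(t)$ be the distance from $t$
to the nearest even integer, and put $t_l=f(bt_{l-1})$ and $y_l=t_l^2$. Since $f$ is
1-Lipschitz and $f(j)=\pi_j$, all inequalities (\ref{eq:saw2}) hold. Moreover $t_l$
is a multiple of $b^{l-h}$, so $t_h\in\{0,1\}$ and $y_h=t_h$. The projection thus
contains $b^h+1$ points of the parabola $y_0=t_0^2$. By strict convexity, they are
all vertices.
\end{proof}

We need $b$ to grow with $n$, so the large coefficients of (\ref{eq:saw}) must be
removed. Using copies of the variables would be too costly. Instead we express each
variable in many ways with disjoint supports, at the price of only doubling the
number of variables. The idea of disjoint recovery sets comes from coding theory;
see the codes built from Steiner systems in \cite{FVY}.

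\begin{lemma}\label{lem:polygon}
Let $b\geq 2$ be a power of 2, let $w=32b^4$ and let $L\geq 1$. There is a band
system with $d=2$, width $w$ and length $L$, whose shadow is a polygon with at least
$b^{wL/8}$ edges.
\end{lemma}
\begin{proof}
Put $s=2b^2$, so that $w=8s^2$. Take the system of Lemma~\ref{lem:saw} with
$h=2s^2L-1\geq wL/8$. For $1\leq i\leq L$, place in row $i$ the variables $t_l,y_l$
with $2s^2(i-1)\leq l<2s^2i$. Divide them into four groups of size $s^2$, according
to the letter ($t$ or $y$) and the parity of $l$.

Identify each group with the affine plane over the field with $s$ elements. For each
of its $s^2$ nonvertical lines $\ell$, add to the same row a variable $\lambda_\ell$,
together with the equation $\lambda_\ell=\sum_{z\in\ell}z$. Each row now has $w$
variables. If $z$ belongs to a group and $1\leq a\leq s$ is an integer, choose
distinct nonvertical lines $\ell_1,\ldots,\ell_a$ through $z$. Then
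\begin{equation}\label{eq:plane}
az=\sum_{j=1}^a\Big(\lambda_{\ell_j}-\sum_{z'\in\ell_j\setminus\{z\}}z'\Big).
\end{equation}
No variable occurs twice on the right, because these lines meet only in $z$.

The four variables in (\ref{eq:saw}) belong to four different groups, in one row or
in two consecutive rows. Their coefficients are integers of absolute value at most
$s$. Substituting (\ref{eq:plane}) therefore gives an equivalent inequality with
coefficients in $\{0,\pm1\}$. It remains to set the two variables of row 0 equal to
$t_0$ and $y_0$.
\end{proof}

Rows will be represented by coalitions. An \emph{$r$-snake} is a sequence
$R_0,R_1,\ldots$ of distinct $r$-element sets such that the union of two consecutive
terms contains no third term. An initial segment of a snake is again a snake. The
next proof combines Gray codes \cite{Sav} with superimposed codes \cite{KS}.

\begin{lemma}\label{lem:snake}
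Let $1\leq r\leq a$. On a set of $a$ points:
\begin{enumerate}
\item[(i)] there is an $r$-snake with $\lfloor a/r\rfloor^r$ terms;
\item[(ii)] if $r\leq 2a/3$, there is an $r$-snake with at least $a^{-C_0}\binom ar$
terms, where $C_0$ is an absolute constant.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Take $r$ disjoint blocks of size $\lfloor a/r\rfloor$. List their transversals in
reflected Gray order, so that consecutive ones differ in a single block. The union of
two such transversals contains no other transversal.

(ii) Let $g=\lceil 16a/r\rceil$, so that $16\leq g\leq 17a/r$. Let $h$ be the least
integer with $g^{h/4}\geq 4r+1$. Then $h\leq\lceil\log(4r+1)\rceil$. For bounded $r$,
a single term suffices if $C_0$ is large enough. We may therefore assume
$h\leq r/102$, and then $s:=gh\leq a/6$.

A word of length $h$ over $g$ letters agrees in at least $h/2$ positions with at most
$2^hg^{h/2}$ words. A greedy choice thus gives at least
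$g^{h/2}2^{-h}\geq g^{h/4}\geq 4r+1$ words, any two of which agree in fewer than $h/2$
positions. Regard them as $h$-subsets of a set of $s$ points, and call them
\emph{colours}. No colour is contained in the union of two colours different from it.

List all $(r-h)$-subsets of the other $a-s$ points as $B_0,B_1,\ldots$, so that
consecutive sets differ by one exchange (the revolving door order, see \cite{Sav}).
Draw an arc from $i$ to $j\neq i$ if $B_j$ is contained in $B_{i-1}\cup B_i$ or in
$B_i\cup B_{i+1}$. All outdegrees are at most $2r$. Hence every subgraph of the
underlying graph has a vertex of degree at most $4r$, and there is a proper colouring
$i\mapsto W_i$ by our colours. The sets $R_i=B_i\cup W_i$ form a snake. Indeed, if
$R_j\subseteq R_{i-1}\cup R_i$ with $j\neq i-1,i$, then $W_j$ differs from $W_{i-1}$
and $W_i$ but lies in their union, which is impossible.

The number of terms is $\binom{a-s}{r-h}$. Using $1-t\geq e^{-5t}$ on $[0,4/5]$, we get
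\[
\frac{\binom{a-s}{r-h}}{\binom ar}
=\prod_{i=0}^{h-1}\frac{r-i}{a-i}\prod_{i=0}^{s-h-1}\Big(1-\frac{r-h}{a-h-i}\Big)
\geq\Big(\frac r{2a}\Big)^h\Big(1-\frac{6r}{5a}\Big)^s
\geq g^{-h}e^{-102h}\geq g^{-103h}.
\]
By minimality of $h$, we have $g^h\leq g(4r+1)^4$, which is bounded by a fixed power of $a$.
\end{proof}

We now pass to games. Fix $k\geq 2$ and an array with parameters $d,w,L$. Assign to
each cell $c$ two players $c^+,c^-$, called its \emph{labels}. For $i\geq 1$, the
labels of $(i,j)$ depend only on $j$ and on the parity of $i$. Apart from this, all
labels are distinct. We reserve $2d+4w$ players for this purpose, and suppose that a
$(k-1)$-snake $R_0,\ldots,R_L$ is given on the remaining players. For a cell $c$ of
row $i$, put
\[
K_c^\pm=R_i\cup\{c^\pm\},\qquad \delta_c=\bar u_{K_c^+}-\bar u_{K_c^-}.
\]

\begin{proposition}\label{prop:real}
For every band system on this array, with solution set $Z$, there are a monotone game
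$v$ and a game $\phi_0$ such that
\[
\mcore^k(v)=\Big\{\phi_0+\sum_c z_c\delta_c\ \Big|\ z\in Z\Big\}.
\]
If $2(k-1)+d+2w<n/2$, then $v$ is also superadditive.
\end{proposition}
\begin{proof}
Choose $M>0$ with $|z_c|\leq M$ for all $z\in Z$ and all $c$. Let $G$ be $2M$ times
the number of cells. Consider the monotone, at most $k$-additive games $\phi$ with
$\phi(N)=G$ which satisfy the following conditions:
\begin{enumerate}
\item[(a)] $\bar\phi(T)\leq 0$ whenever $|T|\leq k$ and $T$ is none of the $K_c^\pm$;
\item[(b)] $\bar\phi(R_i\cup\{c^+,c^-\})\leq 2M$ for each row $i$ and each cell $c$ of it;
\item[(c)] for each inequality $\sum_{c\in E}\epsilon_cz_c\leq\beta$ of the system,
where the $\epsilon_c$ are signs and $E$ lies in rows $i-1$ and $i$,
\[
\bar\phi\big(R_{i-1}\cup R_i\cup\{c^{\epsilon_c}\mid c\in E\}\big)\leq M|E|+\beta.
\]
\end{enumerate}
Since $\bar\phi$ is nonnegative and at most $k$-additive, (a) gives
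\[
\bar\phi=\sum_c\big(\mu_c\,u_{K_c^+}+\mu'_c\,u_{K_c^-}\big),\qquad \mu_c,\mu'_c\geq 0.
\]
Then (b) reads $\mu_c+\mu'_c\leq 2M$, and $\bar\phi(N)=G$ forces equality for every
$c$. Write $\mu_c=M+z_c$ and $\mu'_c=M-z_c$.

By the snake property, any $K_c^\pm$ contained in the coalition of (c) comes from row
$i-1$ or row $i$. The labels of these two rows are pairwise distinct. Hence this
coalition contains exactly the sets $K_c^{\epsilon_c}$ with $c\in E$, and (c) reads
$\sum_{c\in E}\epsilon_cz_c\leq\beta$. Thus $z\in Z$. Conversely, each $z\in Z$ gives
nonnegative coefficients $M\pm z_c$, hence a monotone game satisfying (a)--(c). The
games under consideration therefore form the announced set, with
$\phi_0=M\sum_c(\bar u_{K_c^+}+\bar u_{K_c^-})$.

Each of our conditions has the form $\bar\phi(T)\leq\gamma$, that is,
$\phi(N\setminus T)\geq G-\gamma$. Let $v(S)$ be the maximum of 0 and of the numbers
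$G-\gamma$ over the conditions with $N\setminus T\subseteq S$. Then $v$ is monotone,
and a monotone game $\phi$ with $\phi(N)=G$ satisfies the conditions if and only if
$\phi\geq v$. As such a game exists, $v(\emptyset)=0$ and $v(N)\leq G$. Condition (a)
for $T=\emptyset$ gives $v(N)=G$. This proves the first assertion.

All the coalitions $T$ have at most $2(k-1)+d+2w$ members. If this number is less
than $n/2$, then no two disjoint coalitions both have positive worth, so that
monotonicity implies superadditivity.
\end{proof}

\section{Preimputations induced by a given sharing rule}\label{sec:one}
For the Shapley value and the marginal values, the rows $1,\ldots,L$ can be hidden completely.

\begin{proposition}\label{prop:exact}
Let $k\geq 2$, and let $P\subseteq\bR^d$ be the shadow of a band system of width $w$
and length $L$. Suppose that there is a $(k-1)$-snake with $4L+1$ terms on $n-2d-4w$
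points. Then for every permutation $\sigma$ there is a monotone game $v$ such that
both $p^\sigma(\mcore^k(v))$ and $k\cdot\sh(\mcore^k(v))$ are translates of
\[
\widehat P=\{(z,-z,0,\ldots,0)\in\bR^n\mid z\in P\},
\]
the coordinates being listed in the order $\sigma$. If $2(k-1)+d+2w<n/2$, then $v$ is
superadditive.
\end{proposition}
\begin{proof}
Replace each row $i\geq 1$, with vector of variables $z^i$, by four rows
$4i-3,\ldots,4i$, linked by equations so as to carry $z^i,z^i,-z^i,-z^i$. Write each
inequality on the old rows $i-1$ and $i$ using the new rows $4i-4$ and $4i-3$,
changing signs where needed. This gives a band system with the same shadow. Apply
Proposition~\ref{prop:real} to it, assigning the players in the order $\sigma$ as
follows: first the labels $(0,j)^+$, then the labels $(0,j)^-$, then the points of the
snake, and last the other labels.

By (\ref{eq:values}), $p^\sigma(\delta_c)=\1_{c^+}-\1_{c^-}$ for $c$ in row 0. For $c$
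in a row $i\geq 1$, the sets $K_c^+$ and $K_c^-$ have the same first member, which
lies in $R_i$, so $p^\sigma(\delta_c)=0$. Similarly,
$k\cdot\sh(\delta_c)=\1_{c^+}-\1_{c^-}$ for every $c$. Rows $4i-3$ and $4i-1$ have the
same labels and opposite values, so their contributions cancel. The same holds for
rows $4i-2$ and $4i$. In both cases only row 0 remains.
\end{proof}

\begin{corollary}\label{cor:univ}
Let $k\geq 2$, and let $P=\{z\in\bR^d\mid Az\leq\beta\}$ be any nonempty polytope with
$A$ rational. For all sufficiently large $n$ and every $\sigma$, there is a monotone
superadditive game $v$ such that $p^\sigma(\mcore^k(v))$ and $k\cdot\sh(\mcore^k(v))$
are translates of $\widehat P$.
\end{corollary}
\begin{proof}
We may take $A$ integral. Placing $\max_{i,j}|A_{ij}|$ copies of each variable in row
1 exhibits $P$ as the shadow of a band system of length 1. Apply
Lemma~\ref{lem:snake}(i) and Proposition~\ref{prop:exact}.
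\end{proof}

An arbitrary sharing rule has no symmetry producing such cancellations. However, the
payoff space has dimension only $n$, so a few free cells can compensate for all the others.

\begin{proposition}\label{prop:section}
Let $2\leq k\leq n/2$, and let the polygon $P\subseteq\bR^2$ be the shadow of a band
system of width $w\geq 2$ and length $L$. Suppose that there is a $(k-1)$-snake with
$(L+1)(\lfloor n/w\rfloor+1)$ terms on $n-4-8w$ points. Then for every $q\in\cQ(N)$
there is a monotone game $v$ such that a plane section of $x^q(\mcore^k(v))$ is
affinely isomorphic to $P$. In particular, $x^q(\mcore^k(v))$ has at least as many
facets as $P$ has edges. If $2k+4w<n/2$, then $v$ is superadditive.
\end{proposition}
\begin{proof}
The vector $x^q(\bar u_K)$ has sum 1, so in each $k$-set $K$ we can choose a player
$a(K)$ at which it is nonzero. Since $\binom nk>\binom n{k-1}$, two different $k$-sets
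give the same set $R=K\setminus\{a(K)\}$. Call their chosen players $a_1$ and $a_2$.

Take an array with $d=2$, width $2w$, and one row for each term of the snake. Assign
the players so that $R_0=R$, $(0,1)^+=a_1$ and $(0,2)^+=a_2$. Put
$\xi_c=x^q(\delta_c)$. Let $V_i$ be the span of the vectors $\xi_c$ from the rows with
index at least $i$, and let $\nu_i=\dim V_i-\dim V_{i+1}$. Then $\sum_i\nu_i\leq n$.
Also $\nu_0=2$, because $\xi_{(0,j)}$ is nonzero at $a_j$ and every other $\xi_c$
vanishes there.

Mark row 0 and all rows with $\nu_i\geq w$. At most $\lfloor n/w\rfloor+1$ rows are
marked, so some marked row $i_0$ is followed by $L$ unmarked rows. Put $V=V_{i_0+1}$.
As $\nu_{i_0}\geq 2$, row $i_0$ has two cells $c_1,c_2$ whose vectors are linearly
independent modulo $V$. Working backwards from the last row, choose a set $B$ of
cells, with $\nu_i$ cells in each row $i>i_0$, whose vectors form a basis of $V$. Each
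unmarked row has at least $w$ cells outside $B$.

Write the given system in this array, placing its row 0 on $c_1,c_2$, and its row $i$
on $w$ cells of row $i_0+i$ outside $B$. Add the inequalities $|z_c|\leq H$ for
$c\in B$, and set all unused variables equal to 0. This is a band system, and
Proposition~\ref{prop:real} gives a game $v$ with
\[
X:=x^q(\mcore^k(v))=\Big\{x^q(\phi_0)+\sum_c z_c\xi_c\ \Big|\ z\in Z\Big\}.
\]
Suppose that $x^q(\phi_0)+s\xi_{c_1}+t\xi_{c_2}\in X$. Reducing modulo $V$, we find
$(s,t)=(z_{c_1},z_{c_2})\in P$. Conversely, let $(s,t)\in P$ and extend it to a
solution of the given system. The contribution of its rows $1,\ldots,L$ lies in $V$,
so suitable values on $B$ cancel it. These values depend linearly on the solution,
hence are bounded. For $H$ large enough, the section of $X$ by this plane is therefore
an affine copy of $P$.

Each edge of the section is cut out by a facet inequality of $X$, and different edges
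need different inequalities. Superadditivity follows from
Proposition~\ref{prop:real}, applied with width $2w$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
\begin{enumerate}
\item[(i)] For each $k\geq 2$ there are constants $c_k,C_k>0$ such that, for all
sufficiently large $n$ and every $q\in\cQ(N)$,
\[
n^{c_kn^k}\leq F_q(n,k)\leq n^{C_kn^k}.
\]
The lower bound is obtained with a monotone superadditive game. If $x^q$ is the
Shapley value or a marginal value, this game can be chosen so that the induced set is
a polygon, on which all but four players have constant payoffs.
\item[(ii)] There is an absolute constant $C$ such that, for all sufficiently large
$n$, all $2\leq k\leq n/2$ and every $q\in\cQ(N)$,
\[
n^{-C}\binom nk\leq\log F_q(n,k)\leq n^2\binom nk.
\]
In particular, $\log\log F_q(n,\lfloor n/2\rfloor)=n+O(\log n)$.
\end{enumerate}
\end{theorem}
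\begin{proof}
Proposition~\ref{prop:upper} gives $\log F_q(n,k)\leq D\log(4D)$ with $D=\eta(k)$. For
fixed $k$, we have $D=O(n^k)$. For $k\leq n/2$, we have $D\leq k\binom nk$ and
$\log(4D)\leq n+2$. Both upper bounds follow.

For the lower bound in (i), let $b$ be the largest power of 2 with
$w:=32b^4\leq n/32$. Then $w>n/512$ and $\log b=\frac14\log n-O(1)$. For large $n$ we
have $n-4-8w\geq n/2$. On that many points, Lemma~\ref{lem:snake}(i) gives a
$(k-1)$-snake with $\Lambda\geq\lfloor n/(2k-2)\rfloor^{k-1}$ terms. Put
\begin{equation}\label{eq:L}
L=\Big\lfloor\frac{\Lambda}{\lfloor n/w\rfloor+1}\Big\rfloor-1.
\end{equation}
The denominator is at most 512, so $L=\Omega_k(n^{k-1})$. The polygon of
Lemma~\ref{lem:polygon} then has at least $b^{wL/8}\geq n^{c_kn^k}$ edges.
Proposition~\ref{prop:section} applies, and $2k+4w<n/2$ for large $n$. Since
$\Lambda\geq 4L+1$, Proposition~\ref{prop:exact} applies as well and gives the
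assertion on polygons.

For the lower bound in (ii), take $b=2$, $w=512$ and $a=n-4100$. For large $n$ we have
$k-1\leq 2a/3$. Removing the 4100 points one at a time gives
\[
\binom a{k-1}\geq 3^{-4100}\binom n{k-1}\geq \frac{3^{-4100}}{n}\binom nk.
\]
By Lemma~\ref{lem:snake}(ii), there is a $(k-1)$-snake on $a$ points with
$\Lambda\geq n^{-C_1}\binom nk$ terms, where $C_1$ is absolute. If $\Lambda\geq 3n$,
then (\ref{eq:L}) gives $L\geq\Lambda/n-2\geq\Lambda/(3n)\geq1$. By
Lemma~\ref{lem:polygon} and Proposition~\ref{prop:section},
\[
\log F_q(n,k)\geq 64L\geq n^{-C_1-1}\binom nk.
\]
If $\Lambda<3n$, then $\binom nk\leq n^{C_1+2}$, and it suffices to check that
$F_q(n,k)\geq 2$. This holds because $x^q(\mcore^k(u_N))$ contains all unit vectors.
So $C=C_1+2$ is suitable.
\end{proof}

\begin{remark}
\begin{enumerate}
\item For a positive sharing rule, the set induced without the monotonicity
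requirement is a hyperplane \cite[Th.~1]{GL}. For such rules, all the facets of
Theorem~\ref{th:main} disappear when that requirement is dropped.
\item The games of Proposition~\ref{prop:real} satisfy $\mcore^{k-1}(v)=\emptyset$,
since every element of $\mcore^k(v)$ has a nonzero dividend on a $k$-set. Our
construction thus concerns the first order at which a monotonic solution exists. We
claim nothing for games with a nonempty core, and we have not determined the best
constants or the order of $F_q(n,k)$ for $k>n/2$.
\end{enumerate}
\end{remark}

The construction also applies to the classical core, that is, the set of vectors $x$
with $x(N)=v(N)$ and $x(S)\geq v(S)$ for all $S$. Up to a constant factor in the
exponent, the bound $n!$ of \cite{DK} is reached even when only two players are observed.

\begin{corollary}
There is a constant $c>0$ such that, for all sufficiently large $n$, some monotone
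$n$-player game has a core whose projection on the payoffs of two players has at least
$n^{cn}$ vertices.
\end{corollary}
\begin{proof}
When $L=1$, all labels are distinct. The proof of the first assertion of
Proposition~\ref{prop:real} then works for $k=1$ and $R_0=R_1=\emptyset$, since the
snake only served to identify the row of a label. As $v\geq 0$, the set $\mcore^1(v)$
is the core. Its projection on the players $(0,1)^+$ and $(0,2)^+$ is a translate of
the shadow. Apply Lemma~\ref{lem:polygon} with $L=1$, and with $b,w$ as in the proof
of Theorem~\ref{th:main}(i).
\end{proof}

\section{Preimputations induced by all sharing rules}\label{sec:all}
We finish with the convexity question raised after Corollary~1 of \cite{GL}.

\begin{theorem}\label{th:conv}
The set $\Sel(\mcore^2(v))$ is convex for every game $v$. For every $k\geq 3$, there
is a monotone game $v$ on $k$ players such that $\Sel(\mcore^k(v))$ is not convex.
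\end{theorem}
\begin{proof}
An at most 2-additive game $\phi$ with dividends $m$ is monotone if and only if
$m(i)\geq\sum_{j\neq i}m(ij)^-$ for all $i$. Its selectope is the sum of a point and
of segments:
\begin{equation}\label{eq:zon}
\Sel(\phi)=\sum_i m(i)\1_i+\sum_{i<j}m(ij)\,[\1_i,\1_j].
\end{equation}
For $\phi\in\mcore^2(v)$, put $\phi'=\phi+\sum_{i<j}m(ij)^+(\bar u_{ij}-u_{ij})$. Then
$\phi'\geq\phi$ and $\phi'(N)=\phi(N)$. The dividends of $\phi'$ are
$m(i)+\sum_{j\neq i}m(ij)^+$ and $-|m(ij)|$, so $\phi'$ is monotone. Since
$\1_i+\1_j-[\1_i,\1_j]=[\1_i,\1_j]$, we have $\Sel(\phi')=\Sel(\phi)$. It thus suffices
to take the union over the games of $\mcore^2(v)$ whose dividends on pairs are
nonpositive. These games form a convex set, on which (\ref{eq:zon}) gives
$\Sel(\lambda\phi+(1-\lambda)\psi)=\lambda\Sel(\phi)+(1-\lambda)\Sel(\psi)$ for
$0\leq\lambda\leq1$. Hence the union is convex.

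Now let $n=k\geq 3$. For $r\in[0,1]^3$, let $\psi_r(i)=1-r_i$ for $i=1,2,3$, and let
$\psi_r$ equal 1 on all other nonempty coalitions. Put $e=(1,1,1)$ and
$v_\theta=\psi_{\theta e}$, where $1/2<\theta<1$. Then
$\mcore^k(v_\theta)=\{\psi_r\mid r\in[0,\theta]^3\}$, and $\psi_r$ has dividends
\[
m_r(J)=(-1)^{|J|-1}\big(1-r(J\cap\{1,2,3\})\big).
\]
We have $m_r(1)\geq 0$ and $\sum_{J\ni 1}m_r(J)=\psi_r(N)-\psi_r(N\setminus 1)=0$. The
largest payoff of player 1 in $\Sel(\psi_r)$ is therefore
\[
g(r)=\frac12\sum_{J\ni 1}|m_r(J)|
=2^{k-4}\big(|1-r_1|+|1-r_1-r_2|+|1-r_1-r_3|+|1-r_1-r_2-r_3|\big).
\]
This convex function equals $2^{k-2}$ at $0$ and $e$, and is at most $2^{k-3}$ at the
other vertices of the cube. Its maximizers form a union of faces, so they are exactly
$0$ and $e$. On $[1/2,1]^3$ we have $g(r)=2^{k-3}(r_1+r_2+r_3-1)$.

The signs of the dividends of $v_\theta$ do not depend on $\theta$. Order the players
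so that 1 is first and 2 is last. Give each positive dividend to the first member of
its coalition, and each negative dividend to the last. By the symmetry between players
1 and 2, the resulting point $y^\theta\in\Sel(v_\theta)$ satisfies
\[
y^\theta_1=g(\theta e),\qquad y^\theta_2=1-\theta-g(\theta e).
\]
As $\theta\to1$, it converges to a point $y$ with $y_2=-2^{k-2}$. Every
$x\in\Sel(\psi_0)$ has $x_2\geq 1-2^{k-2}$, so $y\notin\Sel(\psi_0)$. Choose
$y'\in\Sel(\psi_0)$ with $y'_1=2^{k-2}$. As $\Sel(\psi_0)$ is closed, we can fix
$0<\lambda<1$ such that $z=\lambda y'+(1-\lambda)y\notin\Sel(\psi_0)$.

Suppose that $\Sel(\mcore^k(v_\theta))$ is convex along a sequence $\theta\to1$. Then
$\lambda y'+(1-\lambda)y^\theta\in\Sel(\psi_{r^\theta})$ for some
$r^\theta\in[0,\theta]^3$. Comparing first coordinates gives
$g(r^\theta)>g(\theta e)$. Hence $r^\theta\notin[1/2,1]^3$ and
$g(r^\theta)\to2^{k-2}$, which forces $r^\theta\to0$. By compactness of $\cQ(N)$, we
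get $z\in\Sel(\psi_0)$, a contradiction. So $v_\theta$ is the required game for every
$\theta<1$ close enough to 1.
\end{proof}

\end{document}
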